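# The Worst-Case Size of Local Markovianity Proofs for Finite Pairwise Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pairwise Markov Model (PMM) is a Markov chain $z=(x,y)$. Its component $x$ is Markovian under either of two local conditions, one looking forward in time and the other backward. We ask how far these conditions reach when they may be applied repeatedly, with auxiliary processes added as in a Triplet Markov Model (TMM). If the state spaces are finite, $y$ takes $q$ values and $x$ is Markovian, then two applications and fewer than $2^q$ auxiliary values suffice. We show that this exponential order cannot be improved. For every irreducible transition matrix of $x$ other than a permutation, and every large $q$, we construct a stationary PMM for which any such argument passes through a model with more than $2^{cq}$ states. Here $c>0$ depends only on the matrix, and $x$ may be a sequence of fair coin flips. The bound concerns exact representations. It allows any number of steps, time-varying intermediate models, and arbitrary stochastic intertwinings that preserve $x$.

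## 1 Introduction

Recursive restoration of one process from another does not require either of them to be a Markov chain (MC). Desbouvries and Pieczynski, in *Particle Filtering with Pairwise and Triplet Markov Processes* (DP below), only assume that the pair $(x,y)$, or a triplet $(x,r,y)$, is a MC. Following their terminology, we call a PMM a Hidden Markov Model (HMM) when $x$ is also a MC.

DP give two local conditions, each of which makes a PMM an HMM (their Proposition 1). They also obtain a partial converse for Gaussian models with scalar $y$ (their Proposition 2). The two conditions are forms of strong lumping (Burke and Rosenblatt 1958, Kemeny and Snell 1960) and of exact lumping (Rogers and Pitman 1981). Most known Markovian functions of a MC are of one of these two kinds, as Crane et al. (2026) observe, although there are examples of neither kind (Crane et al. 2024). For finite chains, the general case has been characterized by invariant subspaces and cones (Rubino and Sericola 1991, Ledoux 1997, Gurvits and Ledoux 2005).

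An example of neither kind does not show that the local conditions are inadequate. One may add an auxiliary process, remove another, and use a local condition at each stage. Similar chains of transformations relate equivalent weighted automata (Béal et al. 2006). The question is then how large the intermediate models must be. We know of no published lower bound on this size for an HMM.

This paper determines its worst-case exponential order for finite models in which $y$ takes $q$ values. We show: (i) that every HMM is reached through a TMM of size at most $q2^q$, which follows from classical constructions; and (ii) that for each fixed irreducible, non-permutation transition matrix of $x$, some stationary HMM requires size more than $2^{cq}$ once $q$ is large. Statement (ii) is the main result. Since the state space of $x$ is fixed, its exponent is linear in the total number of states of the PMM. The linear exponent comes from an identity for two independent samples (Proposition 4), which lets us encode a hard problem on an expander with a bounded number of states per vertex.

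Section 2 recalls the local conditions and defines derivations. Section 3 gives the upper bound and its Gaussian counterpart. Section 4 constructs the example, and section 5 proves the lower bound.

## 2 Classical sufficient conditions

Let $x_n$ take its values in a finite set $X$. A *model* is a finite-valued MC $z_n=(x_n,y_n)$, $n\in\mathbb N$, possibly time-varying. (DP pair $x_n$ with $y_{n-1}$; we shift the index of $y$.) We write $\pi_n$ for the law of $z_n$ and $P_n$ for the transition matrix, both restricted to states of positive probability. The *size* of a model is the largest number of such states sharing a time $n$ and a value of $x_n$.

Let $z'_n=(x_n,f_n(z_n))$. If $z'$ is a MC, we call it an *image* of $z$. By Proposition 1 of DP, this is the case if either

$$p(z_n\mid z'_n,z'_{n+1})=p(z_n\mid z'_n)\quad\text{for all } n, \tag{1}$$

or

$$p(z_n\mid z'_n,z'_{n-1})=p(z_n\mid z'_n)\quad\text{for all } n\ge1. \tag{2}$$

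We call $z'$ a *forward reduction* of $z$ under (1), and a *backward reduction* under (2).

Both are instances of intertwining. A *link* from a model $z$ to a model $z'$ is a sequence of stochastic matrices $\Lambda_n$, whose entries vanish unless the two states have the same $x$-component, such that

$$\pi_n\Lambda_n=\pi'_n,\qquad P_n\Lambda_{n+1}=\Lambda_nP'_n. \tag{3}$$

Under (1), the matrices $p(z'_n\mid z_n)$ form a link from $z$ to $z'$. Under (2), the matrices $p(z_n\mid z'_n)$ form a link from $z'$ to $z$.

Linked models give the same law to $x$. Indeed, let $J_a$ be the diagonal indicator matrix of $\{x=a\}$. In
$$p(x_{0:n})=\pi_0J_{x_0}P_0J_{x_1}\cdots P_{n-1}J_{x_n}\mathbf 1,$$
replace $\mathbf 1$ by $\Lambda_n\mathbf 1$ and move $\Lambda$ to the left.

A *derivation* of $z$ is a finite sequence of models $z^0,\dots,z^k=z$ such that:

- $z^0$ has size one, so that it is just a MC on $X$;
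- for each $j$, either $z^j$ and $z^{j+1}$ are linked, in one direction or the other, or $z^{j+1}$ is an image of $z^j$.

Only the laws of these models matter. The size of the derivation is the largest size of its models. Each step preserves the law of $x$, so a derivation proves that $z$ is an HMM.

A *tower* for $z$ is a TMM $t=(x,r,y)$ whose marginal $(x,y)$ has the law of $z$, together with a finite sequence of reductions leading from $t$ to $x$. Going from $x$ up to $t$, and then to its image $z$, gives a derivation. If $r$ takes $R$ values and $y$ takes $q$ values, its size is at most $Rq$.

## 3 Two reductions suffice

In the Gaussian case, the state does not have to be enlarged.

**Proposition 1** *Let $z=(x,y)$ be a zero-mean Gaussian MC with $y_n\in\mathbb R^q$. Then $x$ is a MC if and only if there are linear functions $r_n$ of $z_n$, with at most $q$ components, such that $(x,r)$ is a backward reduction of $z$ and $x$ is a forward reduction of $(x,r)$.*

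In the finite case, the same two steps work after an enlargement.

**Proposition 2** *Let $z$ be a finite HMM in which $y$ takes $q$ values. Then $z$ has a tower $(x,r,y)\to(x,r)\to x$ in which $r$ takes at most $\binom q{\lfloor q/2\rfloor}$ values. If $z$ is stationary, the tower can be chosen stationary.*

**Proof.** Both propositions are proved in Appendix A. ■

These proofs use known ideas. Proposition 1 is a projection argument from stochastic realization theory (Lindquist and Picci 1985). Proposition 2 combines invariant polytopes, as in Ledoux (1997), with the coupling of Diaconis and Fill (1990).

## 4 An HMM built on an expander

From now on, $Q$ is a fixed irreducible stochastic matrix on $X$ which is not a permutation matrix.

### 4.1 Orientations

Let $\Gamma=SL_2(\mathbb F_\ell)$, with $\ell$ an odd prime, and let $N=|\Gamma|=\ell(\ell^2-1)$. We use the following consequence of Selberg's theorem (Lubotzky 1994, section 4.4): the random walk on $\Gamma$ driven by the four matrices $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ has its second eigenvalue bounded away from 1, uniformly in $\ell$.

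Add four copies of the identity to these matrices, and take all products of a fixed large length. This gives a symmetric list $\gamma_1,\dots,\gamma_D$ generating $\Gamma$, whose averaging operator has norm at most $1/16$ on functions of mean zero. The number $D\ge64$ is a power of 8 and does not depend on $\ell$.

Consider the $D$-regular bipartite multigraph with vertex set $\Gamma\times\{0,1\}$ and edge set $E=\Gamma\times\{1,\dots,D\}$, where the edge $(\gamma,i)$ joins $(\gamma,0)$ to $(\gamma\gamma_i,1)$. Put $w=\lfloor N/8\rfloor$. Let $T$ be a set of at most $w$ vertices, with $n_0$ and $n_1$ vertices on the two sides. By the norm bound, the number of edges inside $T$ satisfies

$$e(T)\le D\Big(\frac{n_0n_1}{N}+\frac{\sqrt{n_0n_1}}{16}\Big)\le\frac{D|T|}{16}. \tag{4}$$

For an orientation $O$ of the edges, let $u_v(O)$ be $4/D$ times the out-degree of the vertex $v$. Counting edges gives

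$$\frac1{2N}\sum_v u_v(O)=2. \tag{5}$$

So $u_v$ cannot equal 1 everywhere. It can nevertheless equal 1 on any small set of vertices. Say that $O$ is *safe on* $I\subset E$ if, for every set $T$ of at most $w$ vertices, some orientation agreeing with $O$ on $I$ has $u_v=1$ for all $v\in T$.

**Proposition 3** *Every orientation is safe on $\emptyset$. If $O$ is safe on $I$, and $I'\subset E$ has at most $w$ elements, then some orientation agreeing with $O$ on $I$ is safe on $I'$.*

**Proof.** See Appendix B. The method is the closure argument used for width bounds in proof complexity (Ben-Sasson and Wigderson 2001, Alekhnovich and Razborov 2001, Atserias and Dalmau 2008). ■

### 4.2 An identity for two samples

For $u,u'\ge0$, put $m=\min(u,1)$, $m'=\min(u',1)$, and

$$\Psi(u,u')=1+\tfrac12(u-2)m'+\tfrac12(u'-2)m. \tag{6}$$

**Proposition 4** *We have $\Psi\ge0$ and $\Psi(1,1)=0$. If $u$ and $u'$ are independent nonnegative random variables of mean 2, not necessarily with the same law, then $\mathbb E\,\Psi(u,u')=1$.*

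**Proof.** Since $u\ge m$ and $u'\ge m'$,
$$\Psi\ge1+\tfrac12(m-2)m'+\tfrac12(m'-2)m=(1-m)(1-m')\ge0.$$
The value at $(1,1)$ is immediate. By independence, the last two terms of (6) have mean zero. ■

We shall let $x$ describe two orientations and let $y$ sample one vertex in each. Reweighting by $\Psi$ then forbids the outcome $(1,1)$ without changing the law of $x$.

### 4.3 The model

**Moves.** A coloring of $E$ by $\{1,2,3\}$ defines an orientation, in which an edge leaves its end in $\Gamma\times\{0\}$ exactly when its color is 1. The group $H=\mathfrak S_3^E$ permutes the colors edge by edge. Products are read from left to right. Let $O_h$ be the orientation obtained by applying $h\in H$ to the constant coloring 1.

The group $\Gamma$ acts on the graph by left multiplication, carrying colors along. Both groups therefore act on the set $\Omega$ of pairs $(v,\xi)$, where $v$ is a vertex and $\xi$ colors the edges at $v$. We have $|\Omega|=2N3^D$. A pair determines the value of $u_v$, which we denote by $u(v,\xi)$.

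The $3D$ *moves* are the $\gamma_i$, together with two generators of $\mathfrak S_3$ on each edge $(1_\Gamma,i)$. Every edge is a translate of one of these edges. Hence the action of every $h\in H$ is a product of moves.

**Letters.** By the assumption on $Q$, some state $o\in X$ has two possible successors. An *excursion* is the word $x_{m+1:n}$ between consecutive visits $m<n$ to $o$. Fix two distinct excursions $\alpha$ and $\beta$ of positive probability, and put $L=3D+2$.

The letter $i\in\{1,\dots,L\}$ is *read* at the end of any excursion other than $\alpha$ that is preceded by exactly $i$ consecutive copies of $\alpha$. A deterministic decoder with at most $(L+2)(|\alpha|+1)$ states detects the letters. It stores the number of consecutive copies of $\alpha$, capped at $L+1$, and which proper prefix of $\alpha$, if any, equals the current unfinished excursion.

**A reference chain.** Let $x$ evolve according to $Q$, and let $y$ consist of the decoder and a register. In *phase one* the register holds a pair $(v,\xi)\in\Omega$. In *phase two* it also holds a number $u\in\{0,4/D,\dots,4\}$. A *fresh pair* has $\xi\equiv1$ and a uniform vertex $v$, drawn independently of $x$ and of earlier draws. The register changes only when a letter is read:

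- The letters $1,\dots,3D$ apply the corresponding moves to the pair.
- The letter $3D+1$ is the *separator*. In phase one it stores $u=u(v,\xi)$, draws a fresh pair and starts phase two. In phase two it is ignored.
- The letter $L$ is the *marker*. It draws a fresh pair and starts phase one.

Let $P^0$ be the resulting transition matrix, and let $\rho$ be the law of the state just after a marker. We keep only the states reachable from $\rho$. The process $y$ takes at most $CN$ values, where
$$C=2(L+2)(|\alpha|+1)(D+2)3^D$$
does not depend on $N$.

**Proposition 5** *There is a stationary HMM $z$, on a subset of these states, in which $x$ has transition matrix $Q$. All its possible transitions are possible under $P^0$. Moreover, it cannot read the marker from a state of phase two with $u=u(v,\xi)=1$.*

**Proof.** Start the reference chain from $\rho$. The markers cut its path into independent, identically distributed finite cycles. Put $W(s)=\Psi(u,u(v,\xi))$ for a state $s$ of phase two, and $W(s)=1$ in phase one. The *weight* of a cycle is the value of $W$ just before its closing marker.

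Condition on the path of $x$ during a cycle. If it contains no separator, the weight is 1. Otherwise, each phase ends with a uniform vertex and the restriction to that vertex of a coloring determined by $x$. The two vertices are independent. By (5) and Proposition 4, we have in both cases

$$\mathbb E[\text{weight}\mid\text{path of $x$ in the cycle}]=1. \tag{7}$$

Let $\eta(s)$ be the expected weight of the current cycle from the state $s$. By (7), $\sum_s\rho(s)\eta(s)=1$. On $\{\eta>0\}$ define

$$P(s,s')=P^0(s,s')\frac{\eta(s')}{\eta(s)}\times\begin{cases}W(s)&\text{if the transition reads the marker,}\\1&\text{otherwise.}\end{cases}$$

Conditioning on the first step in the definition of $\eta$ shows that $P$ is stochastic.

Start $P$ from the law $\rho(s)\eta(s)$. The factors $\eta$ telescope, so the cycles are again independent and identically distributed, and their law is the former law multiplied by the weight. By (7), $x$ is still the chain with matrix $Q$ started at $o$. The Cesàro limit of the time shifts of this process is the required stationary HMM. The last assertion follows from $\Psi(1,1)=0$. ■

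## 5 The lower bound

**Theorem** *Let $Q$ be an irreducible stochastic matrix on a finite set, other than a permutation matrix. There are $c>0$ and $q_0$, depending only on $Q$, with the following property. For every $q\ge q_0$, there is a stationary HMM in which $x$ has transition matrix $Q$, $y$ takes at most $q$ values, and every derivation has size more than $2^{cq}$.*

Let $z$ be the model of Proposition 5. Suppose that it has a derivation $z^0,\dots,z^k$ of size at most $S$, where

$$4\log_2S\le w. \tag{8}$$

We shall find a property that holds for $z^0$, passes from each model to the next, and fails for $z$.

### 5.1 From models to labelled graphs

For $0\le i\le L$, let $B_i=\alpha^{2L+1-i}\beta\alpha^i\beta$. These blocks have a common length, and the first $\beta$ in each is preceded by more than $L$ copies of $\alpha$. So, from any state of $z$ with $x=o$, the block $B_i$ makes the decoder read the letter $i$ and nothing else. The block $B_0$ makes it read nothing.

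We use the labels $H\cup\{\mathrm{sep},\mathrm{mark}\}$. To $h\in H$ assign a concatenation of blocks whose moves have product $h$. To sep and mark assign $B_{3D+1}$ and $B_L$. Let $\Delta$ be a multiple of the block length exceeding the lengths of all these words.

In each model and at each time, number the states with $x=o$ consecutively from 1. For multiples $m<n$ of $\Delta$, record the following data:

- for each model, the number of these states at time $m$;
- for each model and label, the pairs $(s,t)$ such that the model can go from $s$ at time $m$ to $t$ at time $n$ while $x_{m+1:n}$ spells the word of that label, padded with copies of $B_0$;
- for each step of the derivation, the relation $s\sim s'$ between states of its two models at time $m$. It holds when the entry of the link is positive or, for an image step, when $s'$ is the image of $s$.

There are finitely many possible records. By the infinite Ramsey theorem, there is an infinite set of times all of whose pairs have the same record. This record defines labelled directed graphs $\mathcal G^0,\dots,\mathcal G^k$, each with at most $S$ nodes, and relations between consecutive graphs. The graph $\mathcal G^0$ has one node, with a loop for every label.

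Say that $\mathcal G'$ *simulates $\mathcal G$ forward* if every node of $\mathcal G$ is related to a node of $\mathcal G'$ and the following lifting property holds. Whenever $s\sim s'$ and $s\to t$ is an arc of $\mathcal G$, there is an arc $s'\to t'$ of $\mathcal G'$ with the same label and with $t\sim t'$. *Backward* simulation is the same property with all arcs reversed.

Each $\mathcal G^{j+1}$ simulates $\mathcal G^j$ in one of these senses. Use primes for $z^{j+1}$.

- For an image step, the image of a possible path is possible. This gives a forward simulation.
- For a link from $z^{j+1}$ to $z^j$, we have $\Lambda_nP_n=P'_n\Lambda_{n+1}$. If $\Lambda_n(s',s)P_n(s,t)>0$, then some $t'$ has $P'_n(s',t')\Lambda_{n+1}(t',t)>0$. Paths thus lift forward.
- For a link from $z^j$ to $z^{j+1}$, we have $P_n\Lambda_{n+1}=\Lambda_nP'_n$. If $P_n(s,t)\Lambda_{n+1}(t,t')>0$, then some $s'$ has $\Lambda_n(s,s')P'_n(s',t')>0$. Paths thus lift backward.

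Lifting preserves the path of $x$, and hence the labels. For a link, every state has a related state because $\Lambda_n$ is stochastic and carries one marginal law to the other.

### 5.2 What a small graph can remember

In one of these graphs, consider only the arcs labelled in $H$, and label a walk by the product of its labels. Let $\mathcal C(s)$ be the strongly connected component of a node $s$. Call $s$ *full* if every element of $H$ labels some walk inside $\mathcal C(s)$.

Since $H$ is finite, the labels of closed walks at $s$ form a subgroup $K_s$. (Subgroups of closed walks in terminal components also underlie the streaming bounds of Li et al. 2014.) Let $A_e\subset H$ be the group of cyclic permutations of the colors of the edge $e$, and put
$$I(s)=\{e\in E: A_e\not\subset K_s\}.$$

**Proposition 6** *If $s$ is full, then $|I(s)|\le4\log_2S$.*

**Proof.** For each $t\in\mathcal C(s)$, fix walks from $s$ to $t$ and from $t$ to $s$, with labels $a_t$ and $b_t$. If $h$ labels a walk from $t$ to $t'$ in $\mathcal C(s)$, then $a_thb_{t'}\in K_s$. Since $s$ is full, this gives $|H|\le S^2|K_s|$.

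Order the edges. Let $K_e^-\subset\mathfrak S_3$ be the group of $e$-th coordinates of those elements of $K_s$ that are trivial on all edges after $e$. Define $K_e^+$ likewise with the edges before $e$. Then
$$|K_s|=\prod_e|K_e^-|=\prod_e|K_e^+|.$$
A proper subgroup has index at least 2. So at most $2\log_2S$ of the groups $K_e^-$ are proper, and the same holds for the $K_e^+$.

Now suppose that $K_e^-=K_e^+=\mathfrak S_3$. The commutator of an element trivial after $e$ with an element trivial before $e$ is trivial outside $e$. Taking both elements in $K_s$, we can make its $e$-th coordinate any commutator of $\mathfrak S_3$. These commutators generate the cyclic permutations, so $A_e\subset K_s$. ■

### 5.3 A property preserved by derivations

A *safe walk* is a walk along arcs labelled in $H$, with total label $h$, which visits a full node $s$ such that $O_h$ is safe on $I(s)$. A *witness* is a walk of the form

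$$\text{mark arc},\quad\text{safe walk},\quad\text{sep arc},\quad\text{safe walk},\quad\text{mark arc}.$$

The only node of $\mathcal G^0$ is full and has $I(s)=\emptyset$. By Proposition 3, $\mathcal G^0$ contains a witness.

**Proposition 7** *Under (8), if $\mathcal G^j$ contains a witness, then so does $\mathcal G^{j+1}$.*

**Proof.** Suppose first that the simulation is forward. The mark and sep arcs lift directly. It is therefore enough to prove the following: given a safe walk from $s_0$ to $s_1$ in $\mathcal G^j$, and a node $s_0'$ related to $s_0$, there is a safe walk in $\mathcal G^{j+1}$ from $s'_0$ to a node related to $s_1$.

Split the given walk at its full node $s$ into two parts, with labels $h_1$ and $h_2$. Lift the first part from $s_0'$, reaching a node $s'$ with $s\sim s'$.

Form the graph whose nodes are the pairs $(t,t')$ with $t\in\mathcal C(s)$ and $t\sim t'$. Its arcs are the pairs of arcs having a common label in $H$. Every walk in $\mathcal C(s)$ lifts to this graph from any pair above its starting node.

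Choose a strongly connected component of the pair graph which is reachable from $(s,s')$ and has no outgoing arc. By the lifting property, it contains a pair above every node of $\mathcal C(s)$, and every walk in $\mathcal C(s)$ lifts inside it. Take a pair $(s,s'')$ in this component. Then $s''$ is full in $\mathcal G^{j+1}$. Fix a walk from $(s,s')$ to $(s,s'')$. It projects to a closed walk at $s$, so its label $g_1$ lies in $K_s$.

By Proposition 6 and (8), $|I(s'')|\le w$. Proposition 3 then gives an orientation $O'$ which agrees with $O_{h_1h_2}$ on $I(s)$ and is safe on $I(s'')$. Each $A_e$ is transitive on the three colors. Hence there is
$$g\in\prod_{e\notin I(s)}A_e\subset K_s\qquad\text{with}\qquad O_{h_1gh_2}=O'.$$

From $s''$, lift a closed walk at $s$ with label $g_1^{-1}g$, and then lift the second part of the original walk. Altogether we have built a walk from $s_0'$ which visits $s''$, has label $h_1gh_2$, and ends at a node related to $s_1$. This walk is safe.

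If the simulation is backward, perform the same construction from the end of the witness. Use a component with no incoming arc from which $(s,s')$ is reachable, let $g_1$ label a walk from $(s,s'')$ to $(s,s')$, and give the correcting closed walk the label $gg_1^{-1}$. The total label is again $h_1gh_2$. ■

**Proof of the Theorem.** By Proposition 7, $\mathcal G^k$ contains a witness. After its first arc, the register is in phase one and holds a pair $(v,\xi)$ with $\xi\equiv1$. An arc labelled in $H$ leaves $v$ unchanged and acts on $\xi$ by its label.

Let $h$ be the label of the first safe walk, and let $s$ be its full node. Every element of $K_s$ fixes the colors stored in $s$, whereas a nontrivial element of $A_e$ fixes no color of $e$. So every edge at $v$ belongs to $I(s)$. Safety, applied to $T=\{v\}$, gives $u_v(O_h)=1$. The separator therefore stores $u=1$.

By the same argument, the second safe walk ends with a pair $(v',\xi')$ satisfying $u(v',\xi')=1$. The last arc then reads the marker from a state where Proposition 5 forbids it. Thus (8) is impossible, and every derivation has size more than $2^{w/4}$.

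Given a large $q$, take the largest prime $\ell$ with $CN\le q$. Bertrand's postulate gives $N>q/(10C)$. Since $w\ge N/16$, the theorem holds with $c=1/(640C)$. ■

### 5.4 Positive transitions

The example has forbidden transitions. They can be removed if the number of steps is bounded in advance.

**Proposition 8** *Let $Q$, $c$ and $q\ge q_0$ be as in the Theorem, and let $k\ge1$. There is a stationary HMM in which $x$ has matrix $Q$, $y$ takes at most $q$ values, and:*

- *every transition between its states that $Q$ permits has positive probability;*
- *every derivation with at most $k$ steps has size more than $2^{cq}$;*
- *so does every stationary tower with time-independent maps, whatever its height.*

**Proof.** See Appendix C. ■

**Remarks.**

- The reduction maps in a tower need not separate $r$ from $y$, and $r$ may carry information on the future of $z$. The Theorem still forces $r$ to take more than $2^{cq}/q$ values.
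- Given a path of $z'$, one can sample $z$ forward in time under (1), and backward in time under (2). A tower is thus an exact sampler of $y$ given $x$ that works by successive sweeps. With the roles of $x$ and $y$ exchanged, samplers of this form can need order $q$ bits per time step to restore a $q$-valued process, even when the observations are fair coin flips. No lower bound is claimed for approximate particle methods.

## 6 Concluding remarks

The reach of conditions (1) and (2) is as follows.

- For Gaussian models, two reductions account for every HMM, with no enlargement of the state.
- For finite models with $q$-valued $y$, two reductions account for every HMM after an enlargement to size at most $q2^q$.
- For each fixed irreducible, non-permutation matrix $Q$, the worst-case size of the smallest derivation is $2^{\Theta(q)}$. Further steps, time-varying models and general links do not improve this order.

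The constant $c$ obtained here is very small, and we have not determined the best one.

## A Proof of Propositions 1 and 2

**Proposition 1.** Sufficiency follows by applying Proposition 1 of DP twice.

Conversely, let $x$ be a MC. Let $\mathcal X_n$, $\mathcal X_{0:n}$ and $\mathcal Z_n$ be the spans in $L^2$ of the components of $x_n$, $x_{0:n}$ and $z_n$, and let $\Pi$ denote orthogonal projection. Put $\mathcal S_n=\Pi_{\mathcal Z_n}\mathcal X_{0:n}$, so that $\mathcal X_n\subset\mathcal S_n\subset\mathcal Z_n$. Let $r_n$ be a basis of the orthogonal complement of $\mathcal X_n$ in $\mathcal S_n$.

Take $\zeta\in\mathcal X_{0:n}$ and put $\sigma=\Pi_{\mathcal Z_n}\zeta$. Since $z$ is a MC,
$$\Pi_{\mathcal Z_{n+1}}\sigma=\Pi_{\mathcal Z_{n+1}}\zeta\in\mathcal S_{n+1}.$$
So $\mathcal S_n$ and $\mathcal Z_{n+1}$ are independent given $\mathcal S_{n+1}$, which is (2). Since $x$ is also a MC,
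$$\Pi_{\mathcal X_{n+1}}\sigma=\Pi_{\mathcal X_{n+1}}\zeta=\Pi_{\mathcal X_{n+1}}\Pi_{\mathcal X_n}\zeta=\Pi_{\mathcal X_{n+1}}\Pi_{\mathcal X_n}\sigma.$$
So $\mathcal S_n$ and $\mathcal X_{n+1}$ are independent given $\mathcal X_n$, which is (1). ■

**Proposition 2.** Let $Q_n$ be the transition matrix of $x$. Let $M_n(a,b)$ be the $q\times q$ block of $P_n$ leading from $x_n=a$ to $x_{n+1}=b$, completed by zeros on null states. Let $V_n(a)$ be the linear span of the row vectors $p(y_n=\cdot\mid x_{0:n})$, over the possible paths ending at $a$. Since $x$ is a MC, these vectors satisfy

$$\mu M_n(a,b)\in V_{n+1}(b),\qquad \mu M_n(a,b)\mathbf 1=Q_n(a,b)\,\mu\mathbf 1. \tag{A.1}$$

By linearity, so does every $\mu\in V_n(a)$.

The probability vectors in $V_n(a)$ form a polytope. Denote its vertices by $\mu_{n,a,r}$. If distinct points $\mu,\mu'$ of the polytope satisfy $\operatorname{supp}\mu'\subset\operatorname{supp}\mu$, then $\mu\pm\varepsilon(\mu-\mu')$ lies in it for small $\varepsilon$, so $\mu$ is not a vertex. The supports of the vertices thus form an antichain. By Sperner's theorem there are at most $\binom q{\lfloor q/2\rfloor}$ vertices.

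By (A.1), we can write
$$\mu_{n,a,r}M_n(a,b)=\sum_{r'}P'_n(a,r;b,r')\,\mu_{n+1,b,r'}$$
with nonnegative coefficients whose sum is $Q_n(a,b)$. Similarly, $\pi_0(a,\cdot)=\sum_r\nu(a,r)\mu_{0,a,r}$ for some probability vector $\nu$.

Start the triplet from $\nu(a,r)\mu_{0,a,r}(y)$. From $(a,r,y)$, draw $(b,y')$ according to $P_n$. Then draw $r'$ with probability proportional to $P'_n(a,r;b,r')\mu_{n+1,b,r'}(y')$. The normalizing constant is the $y'$-entry of $\mu_{n,a,r}M_n(a,b)$. By induction, $y_n$ has law $\mu_{n,a,r}$ given $(x_n,r_n)=(a,r)$, this constant is almost surely positive, and
$$p(b,r',y'\mid a,r)=P'_n(a,r;b,r')\,\mu_{n+1,b,r'}(y').$$

This formula gives (2) for $(x,r,y)\to(x,r)$. Summing it over $r'$ and $y'$ gives $Q_n(a,b)$, hence (1) for $(x,r)\to x$. The marginal $(x,y)$ has the law of $z$ by construction.

If $z$ is stationary, replace $V_n(a)$ by $\sum_nV_n(a)$. The vertices and $P'$ can then be taken independent of time. Each $\nu P'^{\,n}$ represents $\pi_0$, so we may replace $\nu$ by their Cesàro limit, which is stationary. ■

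## B Proof of Proposition 3

Build a set of vertices $T_0$, starting from the empty set. As long as possible, add a vertex having more than $D/8$ incident edges that lie in $I'$ or lead to vertices already added. If $T_0$ reached size $w$, counting these edges and using (4) would give
$$Dw/8<e(T_0)+2|I'|\le Dw/16+2w,$$
which contradicts $D\ge64$. So the process stops with $|T_0|<w$.

We claim that any orientation $O'$ with $u_v(O')=1$ on $T_0$ is safe on $I'$. Let $|T|\le w$. By (4), every nonempty subset of $T\setminus T_0$ contains a vertex with at most $D/8$ edges inside that subset. We can therefore order $T\setminus T_0$ so that each vertex has at most $D/8$ edges to earlier ones.

Keep $O'$ on $I'$ and on the edges meeting $T_0$, and erase it elsewhere. Now treat the vertices of $T\setminus T_0$ in order. When $v$ is reached, at most $D/8+D/8=D/4$ of its edges are oriented. Its other edges can thus be oriented so that its out-degree is exactly $D/4$. Finally, orient any remaining edges arbitrarily. The result agrees with $O'$ on $I'$ and has $u_v=1$ on $T\cup T_0$. This proves the claim.

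For $I'=\emptyset$ we have $T_0=\emptyset$, which gives the first assertion. For the second, the safety of $O$ on $I$ provides an orientation $O'$ agreeing with $O$ on $I$ and having $u_v=1$ on $T_0$. ■

## C Proof of Proposition 8

Let $P$ and $\pi$ be the transition matrix and stationary law of the model in the Theorem. For states $s,s'$ with $x$-components $a,a'$, put
$$P_\varepsilon(s,s')=(1-\varepsilon)P(s,s')+\varepsilon\,Q(a,a')\,\pi(s'\mid a').$$
This matrix preserves $\pi$, and it has the required positivity for $0<\varepsilon<1$.

Choose between the two terms by independent coin tosses, and condition on the tosses. At each use of the second term, $x$ moves according to $Q$. Between these times, the process is the stationary chain with matrix $P$, conditioned only on its initial value of $x$. So $x$ is a MC with matrix $Q$.

Put $S=\lfloor2^{cq}\rfloor$. In a stationary tower of size at most $S$ with time-independent maps, at most $|X|S$ reductions merge any states. The others are relabellings and can be dropped. After increasing $k$ to at least $|X|S+1$, it is thus enough to treat derivations with at most $k$ steps.

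Suppose that $P_\varepsilon$ has such a derivation, of size at most $S$, along a sequence $\varepsilon\to0$. Place all states in $X\times\{1,\dots,S\}$, and extend the matrices to stochastic matrices on this set. By a diagonal argument, pass to a subsequence along which:

- the number and kinds of steps are fixed;
- all marginal laws, transition matrices and links converge at each time;
- the image maps are eventually constant at each time.

A state of positive limiting probability has positive probability along a tail of the subsequence. So (3) passes to the limit on such states. The finite-dimensional laws converge, so the image relations also pass to the limit. We obtain a derivation of size at most $S$ for $P$, contrary to the Theorem. Every sufficiently small $\varepsilon>0$ therefore gives the required model. ■

## References

Alekhnovich, M. and Razborov, A. (2001). Lower bounds for polynomial calculus: non-binomial case. *Proc. FOCS*.

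Atserias, A. and Dalmau, V. (2008). A combinatorial characterization of resolution width. *J. Comput. System Sci.* 74.

Béal, M.-P., Lombardy, S. and Sakarovitch, J. (2006). Conjugacy and equivalence of weighted automata and functional transducers. *Proc. CSR*.

Ben-Sasson, E. and Wigderson, A. (2001). Short proofs are narrow: resolution made simple. *J. ACM* 48.

Burke, C. J. and Rosenblatt, M. (1958). A Markovian function of a Markov chain. *Ann. Math. Statist.* 29.

Crane, E., Gutiérrez, Á., Russell, E. and Wildon, M. (2024). Weak lumping of left-invariant random walks on left cosets of finite groups. arXiv:2412.19742.

Crane, E., Holroyd, A. E. and Russell, E. (2026). Coupling Markov chains with a common image chain. arXiv:2604.12853.

Desbouvries, F. and Pieczynski, W. *Particle Filtering with Pairwise and Triplet Markov Processes*.

Diaconis, P. and Fill, J. A. (1990). Strong stationary times via a new form of duality. *Ann. Probab.* 18.

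Gurvits, L. and Ledoux, J. (2005). Markov property for a function of a Markov chain: a linear algebra approach. *Linear Algebra Appl.* 404.

Kemeny, J. G. and Snell, J. L. (1960). *Finite Markov Chains*. Van Nostrand.

Ledoux, J. (1997). A geometric invariant in weak lumpability of finite Markov chains. *J. Appl. Probab.* 34.

Li, Y., Nguyen, H. L. and Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. *Proc. STOC*.

Lindquist, A. and Picci, G. (1985). Realization theory for multivariate stationary Gaussian processes. *SIAM J. Control Optim.* 23.

Lubotzky, A. (1994). *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser.

Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. *Ann. Probab.* 9.

Rubino, G. and Sericola, B. (1991). A finite characterization of weak lumpable Markov processes. Part I: The discrete time case. *Stochastic Process. Appl.* 38.
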